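# The Complexity of Bundling ∃, ∀ and □ over Increasing Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mention-some logic of knowing-wh admits quantifiers only inside the bundle $\exists x\Box$, and over arbitrary frames it is no harder than propositional modal logic. We determine the cost of all other bundles made from $\exists$, $\forall$ and $\Box$. Take any set of words over these three letters, each containing $\Box$, and add them as operators to quantifier-free modal predicate logic. Over increasing domain models on arbitrary frames, satisfiability is then complete for PSPACE, NEXPTIME, 2NEXPTIME, TOWER or $\Pi^0_1$, and a simple test on the words tells which. We prove this both with and without identity. The PSPACE case consists of the fragments of mention-some logic with tuples of variables. The classification is new even for bundles of length two. For example, $\forall\Box$ and $\Box\forall$ are each NEXPTIME-complete, but TOWER-complete together.

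## 1 Introduction

On the mention-some reading, to know who, how or why is to know of some object that it answers the question. Wang [13] turned this into a logic by allowing quantifiers only in the package $\exists x\Box$. The resulting fragment of first-order modal logic restricts neither arities nor the number of variables. Yet its identity-free part is PSPACE-complete over increasing domain models. Wang suggested that other such packages, now called *bundles*, might also strike a good balance between expressivity and complexity.

To assess that suggestion we need to know what each bundle costs and what happens when bundles are combined. We answer both questions for all words over $\exists,\forall,\Box$, in the semantics of [13]: increasing domains and no frame conditions. Our contributions are as follows.

- Every set of such bundles has a satisfiability problem that is complete for PSPACE, NEXPTIME, 2NEXPTIME, TOWER or $\Pi^0_1$, according to an explicit criterion (Theorem 2.3).
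- Identity changes exactly one case, from TOWER-complete to undecidable. In particular, mention-some logic with identity is PSPACE-complete, by a tableau method as conjectured in [13].
- Unless PSPACE = NEXPTIME, the logic of $\exists\bar x\Box$ is the largest of these fragments that is in PSPACE.

For the fifteen combinations of the four shortest bundles, without identity, the outcome is as follows.

| Bundles | Satisfiability |
|---|---|
| {∃□} | PSPACE-complete [13] |
| {∀□}, {□∀}, {□∃} | NEXPTIME-complete |
| {∃□, ∀□}, {□∃, □∀}, {∀□, □∃} | 2NEXPTIME-complete |
| {∃□, □∃}, {∀□, □∀}, {∀□, □∀, □∃} | TOWER-complete |
| the other five | undecidable [8] |

Decidability in this table was known. Padmanabha, Ramanujam and Wang [9] proved it for {∃□, ∀□}, and Liu [7] for {□∃, □∀}. Liu, Padmanabha, Ramanujam and Wang [8] settled all combinations except {∃□, □∃}, which Joshi and Padmanabha [4] proved decidable.

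Some of our lower bounds conflict with earlier complexity claims. The PSPACE bound stated in [9] for {∃□, ∀□} cannot hold. The bounds in [8], as we recall them, leave gaps with EXPSPACE at the upper end. An EXPSPACE bound is impossible in the fourth row, and in the third row it would imply EXPSPACE = 2NEXPTIME. The reason is that a formula can force the local domain to be squared, or exponentiated, every few modal steps.

Several of our tools have precedents. The tableau follows [13, 9]. Freezing atoms by boxes, and the tiling arguments for undecidability, follow [9, 8]. The idea that witnesses for $\exists x\Diamond$ can be reused goes back to [8], and trees of Skolem witnesses appear in [4]. Our counters adapt constructions known for existential rules [2] and from Stockmeyer's work [12].

Section 2 defines the fragments and states the classification. Section 3 proves the lower bounds, and Sections 4 and 5 prove the upper bounds.

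## 2 Syntax and Semantics

We fix countably many variables and countably many predicate symbols of each arity. There are no constants or function symbols.

**Definition 2.1.** A *bundle* is a word $\beta=q_0\Box q_1\cdots\Box q_k$ with $k\ge1$ and $q_i\in\{\exists,\forall\}^*$. We call $q_0$ its *first block*, $q_k$ its *last block*, and the other $q_i$ its *inner blocks*. For a set $B$ of bundles, the language $L^\approx(B)$ is

$$\varphi::= x\approx y\mid P\bar x\mid\neg\varphi\mid(\varphi\land\varphi)\mid\Box\varphi\mid\beta[\bar x]\varphi\qquad(\beta\in B),$$

where $\beta[\bar x]$ attaches the variables $\bar x$ to the quantifiers of $\beta$ in order. The identity-free part is $L(B)$.

**Definition 2.2.** An *increasing domain model* consists of a set of worlds, an accessibility relation $R$, a global domain, a nonempty subset $\delta(w)$ of it for each world $w$, and an interpretation of the predicates at each world. We require $\delta(w)\subseteq\delta(v)$ whenever $wRv$. At $w$, quantifiers range over $\delta(w)$, the box ranges over the successors of $w$, and $\approx$ is identity. A formula is *satisfiable* if it holds at some $w$ under an assignment into $\delta(w)$.

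The *dual* $\beta^d$ of a word exchanges $\exists$ with $\forall$ and $\Box$ with $\Diamond$. Every formula has a *positive normal form* (PNF) of linear size, built from literals by $\land,\lor,\Box,\Diamond$, the bundles in $B$ and their duals. We assume that distinct quantifiers bind distinct variables, none of which also occurs free.

Call $B$ *wide* if $\forall$ occurs in one of its bundles or one of its bundles ends with $\exists\exists$. Consider the following conditions on $B$. The bundles mentioned in a condition may coincide.

- **(U1)** Some bundle has the factor $\forall\exists$, or has both $\exists$ and $\forall$ in its last block.
- **(U2)** $B$ is wide, some bundle starts with $\exists$, and some bundle ends with a quantifier.
- **(U3)** Some bundle starts with a quantifier, and some bundle ends with two quantifiers.
- **(U4)** Some bundle has the factor $\exists\forall$, and some bundle ends with $\forall\forall$.
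- **(T1)** Some bundle starts with $\exists$, and some bundle ends with $\exists$.
- **(T2)** Some bundle ends with $\forall$, and some bundle starts with $\forall$ or has the factor $\exists\forall$.

**Theorem 2.3.** *For any set $B$ of bundles, the complexity of satisfiability for $L(B)$ over increasing domain models is given by the first line that applies:*

1. *$\Pi^0_1$-complete, if one of (U1)–(U4) holds;*
2. *TOWER-complete, if (T1) or (T2) holds;*
3. *2NEXPTIME-complete, if $B$ is wide and $\exists$ occurs in $B$;*
4. *NEXPTIME-complete, if $\forall$ occurs in $B$ or some bundle ends with $\exists$;*
5. *PSPACE-complete, otherwise.*

*For $L^\approx(B)$ the same holds with (T1) moved to line 1.*

Line 5 applies exactly when $B\subseteq(\exists^*\Box)^+$, that is, when every bundle is a composition of operators $\exists\bar x\Box$. If $B$ is infinite, the upper bounds concern inputs known to belong to the language. TOWER is the class of problems decidable in time bounded by a tower of exponentials of elementary height. Completeness for it is under elementary reductions [11].

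We use the following known results. A *tiling system* is a finite set of tiles with horizontal and vertical matching relations and a distinguished tile $t_0$.

- Whether a tiling system tiles $\mathbb N^2$ is $\Pi^0_1$-complete [1].
- Given a tiling system and $n$ in unary, consider whether it tiles the $N\times N$ square with $t_0$ at the origin. By the usual coding of computations [3], this is hard for NEXPTIME, 2NEXPTIME and TOWER when $N$ is $2^n$, $2^{2^n}$ and a tower of $n+1$ twos, respectively.
- Satisfiability of identity-free relational $\exists^*\forall^*$ sentences is NEXPTIME-hard [6]. Satisfiability in the modal logic K is PSPACE-hard [5].
- Emptiness of star-free expressions, built from $\emptyset,0,1$ by union, concatenation and complement, is TOWER-hard [12, 11].
- The monadic second-order theory of the tree $\mathbb N^*$ with the child relation is decidable [10]. The automata procedure places it in TOWER.

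## 3 Expressivity

### 3.1 Simulating universal sentences

Local domains are nonempty, so a vacuous quantifier has no effect. Hence every word obtained from a bundle or its dual by deleting quantifiers is available as an operator. The letters $\mathsf u,\mathsf v$ denote strings of modalities.

We abbreviate

$$\boxplus\psi:=\bigwedge_{d\le K}\Box^d\psi,\qquad {!\psi}:=\boxplus\psi\lor\boxplus\neg\psi .$$

Here $K$ is the modal depth of the whole formula under construction when $\boxplus$ is ignored. Every formula we construct is tacitly conjoined with $\boxplus\Diamond\top$. We never nest $\boxplus$, so these abbreviations have polynomial cost.

Given a model of such a formula, we unravel it into a tree. A world is *below* $w$ if it is $w$ or a descendant of $w$, and has depth at most $K$. All these worlds have successors. If $!\psi$ holds at $w$, the truth value of $\psi$ is constant below $w$.

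To show that a formula is satisfiable we mostly use a single reflexive world. There all modalities can be erased and $!\psi$ is true. We call the resulting first-order formula the *collapse*. A formula is satisfiable whenever its collapse is.

A *selector of arity $k$* is an operator $G[x_1,\dots,x_k]$ of one of the forms

$$\Box^i\forall x_1\Box^j\cdots\Box^i\forall x_k\Box^j\qquad\text{or}\qquad\Diamond^i\forall x_1\cdots\forall x_k .$$

The first is available for all $k$ if $\forall$ occurs in $B$. The second is available if some bundle ends with $\exists^k$. Thus a wide set has selectors of arities 1 and 2. Since domains increase, selectors have the following property.

> **(G)** If $G[\bar x]\psi$ holds at $w$, there is a single world below $w$ at which $\psi$ holds for all values of $\bar x$ in $\delta(w)$.

Suppose a selector of arity $k\ge1$ is available. Let $\alpha(x_1,\dots,x_m)$ be quantifier-free, with predicates of arity greater than $k$ occurring only negatively. It may contain further variables, called *parameters*, which remain free. With fresh $z_1,\dots,z_k$, put

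$$\mathrm{Fin}(\alpha):=G[z_1,\dots,z_k]\Big(\bigwedge_P{!P}z_1\cdots z_{\mathrm{ar}(P)}\ \land\ G[x_1]\cdots G[x_m]\,\alpha\Big),$$

where $P$ ranges over the predicates of $\alpha$ of arity at most $k$. The collapse of $\mathrm{Fin}(\alpha)$ is equivalent to $\forall\bar x\,\alpha$.

**Lemma 3.1.** *If $\mathrm{Fin}(\alpha)$ holds at $w$, then $\forall\bar x\,\alpha$ has a model with universe $\delta(w)$ in which every atom that is constant below $w$ has that constant value.*

**Proof.** By (G), there is $w'$ below $w$ at which $G[x_1]\cdots G[x_m]\alpha$ holds, and below which the listed predicates $P$ are constant on $\delta(w)$. Make an atom over $\delta(w)$ true iff it is true everywhere below $w'$.

Let $\bar a$ be a tuple from $\delta(w)$. Repeated use of (G) gives a world $v$ below $w'$ satisfying $\alpha(\bar a)$. Passing from $v$ to our structure leaves identities and the listed predicates unchanged. Other atoms can only change from true to false, and they occur negatively. So $\alpha(\bar a)$ remains true. ∎

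### 3.2 Infinite grids

Fix a tiling system and a binary predicate $T_t$ for each tile $t$. Let $\mathrm{til}(S)$ be the quantifier-free formula in $x,x',y$ saying that:

- exactly one $T_txy$ holds;
- if $Sxx'$, then the tiles of $(x,y)$ and $(x',y)$ match horizontally, and those of $(y,x)$ and $(y,x')$ match vertically.

In a model of its universal closure, any $S$-path $c_0,c_1,\dots$ yields a tiling: give $(p,q)$ the tile of $(c_p,c_q)$. The $c_p$ need not be distinct.

**Proposition 3.2.** *Each of (U1)–(U4) makes $L(B)$ $\Pi^0_1$-hard.*

**Proof.** In each case $B$ is wide, so $F:=\mathrm{Fin}(\mathrm{til}(S))$ is available.

Under (U1) or (U2) we have an operator $\mathsf u\forall x\exists y\Box^j$. A factor $\forall\exists$ gives it directly. A factor $\exists\forall$ in a last block gives it by duality, with $j=0$. Under (U2) we compose an operator $\mathsf u\forall x$ with an operator $\exists y\Box^j$. Take

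$$\mathsf u\forall x\exists y\Box^j(\boxplus Sxy\land F).$$

Under (U3) we may assume that (U1) fails, so the two final quantifiers are equal. Using duals where necessary, we have operators $\mathsf u\forall x\forall y$ and $\exists z\,\mathsf v$. Take

$$\mathsf u\forall x\forall y\,({!S}xy\land\exists z\,\mathsf v\,Sxz\land F).$$

Under (U4) we have operators $\Box^c\forall x\forall y$ and $\Diamond^a\forall x\exists y\Diamond^b$. Take

$$\Box^a\Box^c\forall x\forall y\,({!S}xy\land F)\ \land\ \Box^c\Diamond^a\forall x\exists y\Diamond^b Sxy .$$

A model of any of these formulas has a world $w$ satisfying $F$ and a nonempty $D\subseteq\delta(w)$ with this property: each $d\in D$ has a $d'\in D$ such that $Sdd'$ holds everywhere below $w$. In the first case, $D$ is the domain of the world where $\forall x\exists y$ is evaluated, and $w$ lies $j$ steps further down. In the other cases $D=\delta(w)$. Lemma 3.1 now gives a tiling of $\mathbb N^2$.

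Conversely, given such a tiling, the collapse holds in $\mathbb N$ with $S$ as successor. ∎

### 3.3 Doubling and squaring

Suppose that $\exists$ occurs in $B$, giving an operator $\Box^i\exists y\Box^j$, and that a selector of arity $k$ is available. For a $(k+1)$-ary predicate $Q$ and fresh $\bar x,y$, put

$$\mathrm{Make}(Q;\psi):=G[\bar x]\big(\Box^i\exists y\Box^j\boxplus Q\bar xy\ \land\ \Box^{i+j}\psi\big).$$

Suppose this holds at $w$. Apply (G) and follow any path of length $i+j$. We reach a world $w'$ satisfying $\psi$, and each $\bar a\in\delta(w)^k$ has a $b\in\delta(w')$ with $Q\bar ab$ true everywhere below $w'$.

Consider the formula

$$\mathrm{Make}(Q_1;\cdots\mathrm{Make}(Q_m;\mathrm{Fin}(\alpha))\cdots).\tag{1}$$

If it is satisfiable, Lemma 3.1 gives a model of $\forall\bar x\alpha$ with nonempty subsets $D_0\subseteq\dots\subseteq D_m$. The parameters lie in $D_0$, and

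$$\text{for all }\bar a\in D_{l-1}^k\text{ there is }b\in D_l\text{ with }Q_l\bar ab.\tag{2}$$

The collapse of (1) is equivalent to the conjunction of $\forall\bar x\alpha$ and the sentences $\forall\bar x\exists y\,Q_l\bar xy$.

**Proposition 3.3.** *If $\forall$ occurs in $B$ or some bundle ends with $\exists$, then $L(B)$ is NEXPTIME-hard.*

**Proof.** If $\forall$ occurs, we have selectors of all arities. Then $\exists\bar y\forall\bar x\alpha$ is satisfiable iff $\mathrm{Fin}(\alpha)$, with parameters $\bar y$, is satisfiable.

If some bundle ends with $\exists$, use (1) with $k=1$ and $m=2n$. Unary predicates $P_1,\dots,P_{2n}$ give each element an address in the $2^n\times2^n$ square, and further unary predicates name the tiles. Let $\alpha$ say that:

- if $Q_lxy$, then the addresses of $x$ and $y$ differ exactly in bit $l$;
- each element has exactly one tile, which is $t_0$ if its address is the origin;
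- elements with adjacent addresses have matching tiles.

This formula has polynomial size. By (2), every address occurs in $D_{2n}$. Choosing one element for each address gives a tiling. Conversely, a tiling gives a model of the collapse on $\{0,1\}^{2n}$. ∎

For larger squares we use unary predicates $Z_l,M_l$ and binary predicates $S_l$, for $0\le l\le n$. An *$l$-chain of length $N$* is an $S_l$-path $c_0,\dots,c_{N-1}$ with $Z_lc_0$ and $M_lc_{N-1}$. With parameters $y_0,y_1$, put

$$\alpha_0:=Z_0y_0\land S_0y_0y_1\land M_0y_1\land\mathrm{til}(S_n)\land(Z_nx\to T_{t_0}xx).$$

This provides a 0-chain of length 2. It also turns any $n$-chain of length $N$ into a tiling of the $N\times N$ square.

Given numbers $N_0=2,N_1,\dots,N_n$, the *standard interpretation* has universe $\mathbb N$, with $y_0=0$ and $y_1=1$. Write $[a]_l$ for $a\bmod N_l$. The atoms $Z_la$, $M_la$ and $S_lab$ mean $[a]_l=0$, $[a]_l=N_l-1$ and $[b]_l=[a]_l+1$, respectively. Given a tiling of the $N_n\times N_n$ square, we satisfy $\alpha_0$ by giving $(a,b)$ the tile at $([a]_n,[b]_n)$.

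In the clauses below, $Z,M,S$ have index $l-1$, and $Z',M',S'$ have index $l$.

**Proposition 3.4.** *If $B$ is wide and $\exists$ occurs in $B$, then $L(B)$ is 2NEXPTIME-hard.*

**Proof.** Use (1) with $k=2$ and $m=n$. Let $\alpha$ consist of $\alpha_0$ and, for $1\le l\le n$, the clauses

$$\begin{aligned}
Q_lxyz\land Zx\land Zy&\to Z'z,\\
Q_lxyz\land Mx\land My&\to M'z,\\
Q_lxyz\land Q_lxy'z'\land Syy'&\to S'zz',\\
Q_lxyz\land Q_lx'y'z'\land Sxx'\land My\land Zy'&\to S'zz'.
\end{aligned}$$

The ternary predicates occur only negatively.

Let $c_0,\dots,c_{N-1}$ be an $(l-1)$-chain in $D_{l-1}$. By (2), choose $d_{Np+q}\in D_l$ with $Q_lc_pc_qd_{Np+q}$. The clauses make $d_0,\dots,d_{N^2-1}$ an $l$-chain. By induction we obtain an $n$-chain of length $2^{2^n}$, and hence a tiling.

Conversely, given a tiling, take the standard interpretation with $N_l=N_{l-1}^2$. Let $Q_labc$ mean $[c]_l=N_{l-1}[a]_{l-1}+[b]_{l-1}$. This satisfies the collapse. ∎

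### 3.4 Exponentiation

A witness for $\exists z\Diamond$ seems to matter only in one successor. But if its relations to older objects have already been frozen, it is a code for a set of older objects, and that code is the same in all successors.

**Proposition 3.5.** *(T2) makes $L(B)$ TOWER-hard.*

**Proof.** We have an operator $\Box^c\forall$ and selectors of all arities. We also have an operator $\mathsf u\forall z\exists z'\mathsf v$. If a bundle has the factor $\exists\forall$, its dual provides one. If a bundle starts with $\forall$, compose $\Box^c\forall z$ with its dual.

For $1\le l\le n$, take binary predicates $P_l$ for bits and $C_l$ for carries. Put

$$\iota_l(x,z,z'):=\ P_lxz'\leftrightarrow\neg(P_lxz\leftrightarrow C_lxz),$$

$$\begin{aligned}\mathrm{Exp}_l(\psi):=\ &\Box^{|\mathsf u|}\Box^c\forall x\,\Box^c\forall z\,({!P_l}xz\land{!C_l}xz\land\psi)\\ &\land\ \Box^{2c}\,\mathsf u\forall z\exists z'\mathsf v\,G[x]\,\iota_l(x,z,z').\end{aligned}$$

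Suppose $\mathrm{Exp}_l(\psi)$ holds at $w$. The second conjunct gives a world $w'$, at distance $2c+|\mathsf u|$, that satisfies $\forall z\exists z'\mathsf vG[x]\iota_l$. By the first conjunct, $\psi$ holds at $w'$. Moreover, $P_lab$ and $C_lab$ are constant below $w'$ for all $a\in\delta(w)$ and $b\in\delta(w')$.

Our formula is $\mathrm{Exp}_1(\cdots\mathrm{Exp}_n(\mathrm{Fin}(\alpha))\cdots)$, with $k=3$. If it is satisfiable, Lemma 3.1 gives a model of $\forall\bar x\alpha$ with subsets $D_0\subseteq\dots\subseteq D_n$. The parameters lie in $D_0$, and

$$\text{for each }b\in D_l\text{ there is }b'\in D_l\text{ with }\iota_l(a,b,b')\text{ for all }a\in D_{l-1}.\tag{3}$$

Let $\alpha$ consist of $\alpha_0$ and the following clauses for each $l$. First come the carry clauses

$$Zx\to C_lxz,\qquad Sxx'\to\big(C_lx'z\leftrightarrow(C_lxz\land P_lxz)\big).$$

Next consider the three pairs $(\theta,\eta)$ of formulas in $x,z,z'$ given by

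$$(\neg P_lxz,\ Z'z),\qquad(P_lxz,\ M'z),\qquad\big(\iota_l,\ (P_lxz\land C_lxz)\lor S'zz'\big).$$

For each pair take a fresh ternary predicate $O$ and add

$$Zx\land\theta\to Oxzz',\qquad Oxzz'\land Sxx'\land\theta[x'/x]\to Ox'zz',\qquad Oxzz'\land Mx\to\eta .$$

If $\theta$ holds along a whole $(l-1)$-chain, these clauses force $\eta$ at its last element.

Let $c_0,\dots,c_{N-1}$ be an $(l-1)$-chain in $D_{l-1}$. Give $b\in D_l$ the value $\sum\{2^p:P_lc_pb\}$. By the carry clauses, $C_lc_pb$ holds iff all bits of this value below position $p$ are 1. So $\iota_l(c_p,b,b')$ holds for all $p$ iff the value of $b'$ is that of $b$ plus 1, modulo $2^N$.

By (3), every $r<2^N$ is therefore the value of some $d_r\in D_l$. The three pairs force $Z'd_0$, $M'd_{2^N-1}$, and $S'd_rd_{r+1}$ for $r<2^N-1$. Thus $D_l$ contains an $l$-chain of length $2^N$. By induction we obtain a tiling of the $N_n\times N_n$ square, where $N_l=2^{N_{l-1}}$.

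Conversely, given such a tiling, take the standard interpretation. Let $P_lab$ say that bit $[a]_{l-1}$ of $[b]_l$ is 1, and let $C_lab$ say that all lower bits are 1. Let $Oabb'$ say that the corresponding $\theta(p,b,b')$ holds for all $p\le[a]_{l-1}$. Then $\forall\bar x\alpha$ holds. Also $z'=z+1$ witnesses $\forall z\exists z'\forall x\,\iota_l$. So the collapse is satisfied. ∎

### 3.5 Trees

Under (T1) there may be no binary selector. We use instead an infinite tree of objects, on which different worlds can choose different subsets.

**Proposition 3.6.** *(T1) makes $L(B)$ TOWER-hard and $L^\approx(B)$ $\Pi^0_1$-hard.*

**Proof.** We have operators $G[x]=\Diamond^i\forall x$ and $\exists y\Box^j$, with $i,j\ge1$. For a sentence $\psi$ put

$$\mathrm{Tree}(\psi):=G[x]\big(\exists y\Box^j\boxplus S_0xy\ \land\ \exists y\Box^j\boxplus S_1xy\ \land\ \Box^j\psi\big).$$

A model of this formula has a world $w$ satisfying $\psi$, a nonempty $D\subseteq\delta(w)$, and functions $f_0,f_1:D\to D$ such that each $S_b(a,f_b(a))$ holds everywhere below $w$.

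*With identity.* Use unary tile predicates. Let $\alpha$ say that each element has exactly one tile, that tiles match horizontally along $S_0$ and vertically along $S_1$, and that

$$S_0xy\land S_1yz\land S_1xy'\land S_0y'z'\to z\approx z'.$$

If $\mathrm{Tree}(\mathrm{Fin}(\alpha))$ is satisfiable, then $f_0$ and $f_1$ commute by Lemma 3.1. For any $a\in D$, the tiles of the elements $f_0^pf_1^q(a)$ tile $\mathbb N^2$. Conversely, a tiling gives a model of the collapse on $\mathbb N^2$.

*Without identity.* Consider the tree $\{0,1\}^*$, where $S_b$ relates $s$ to $sb$. Call a monadic second-order formula *simple* if it is built from $\top,\bot,Xx,\neg Xx,\neg S_bxy$ by $\land,\lor,\forall x,\exists X$. Rename its bound variables apart and regard set variables as unary predicates. Translate it by

$$(\forall x\pi)^\circ=G[x]\Diamond\pi^\circ,\qquad(\exists X\pi)^\circ=G[y]({!X}y\land\pi^\circ)\quad(y\text{ fresh}),$$

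keeping literals and connectives. We claim that a simple sentence $\pi$ is true in the tree iff $\mathrm{Tree}(\pi^\circ)$ is satisfiable.

Given a model, choose $h:\{0,1\}^*\to D$ with $h(sb)=f_b(h(s))$. Let $v$ be below $w$, and let the free set variables of a subformula $\rho$ be constant on $D$ below $v$. Interpret them in the tree by their preimages under $h$. By induction, if $\rho^\circ(h\bar s)$ holds at $v$, then $\rho(\bar s)$ holds in the tree. For $\neg S_b$ this follows from the choice of $h$. For both quantifiers it follows from (G).

Conversely, suppose $\rho(\bar s)$ holds in the tree under a valuation of the set variables bound above $\rho$. We build a serial pointed model of $\rho^\circ(\bar s)$ with constant domain $\{0,1\}^*$. In it, these variables and $S_0,S_1$ have their tree values at every world.

- For literals and $\top$, take one reflexive world. For a disjunction, take the model of a true disjunct.
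- For a conjunction, take a new root that sees the successors of both given roots. This works because translations are positive Boolean combinations of literals and $\Diamond$-formulas.
- For $\forall x$, take a path of length $i$ to a world that sees the roots of the models for all values of $x$.
- For $\exists X$, take a path of length $i$ ending in the root of the model for a witnessing set.

Finally, prefixing a path of length $i+j$ gives a model of $\mathrm{Tree}(\pi^\circ)$. This proves the claim.

It remains to show that the truth of simple sentences is TOWER-hard. Write $\preceq$ for the prefix order. The simple formula

$$\mathrm{Cut}(x,y,Z):=\exists X\Big(Xx\land(Zy\lor\neg Xy)\land\forall u\forall v\bigwedge_b(\neg Xu\lor Zu\lor\neg S_buv\lor Xv)\Big)$$

holds iff $x\not\preceq y$ or the path from $x$ to $y$, endpoints included, meets $Z$. Replacing the $Z$-atoms by $\bot$ gives a simple formula for $x\not\preceq y$.

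For each star-free expression $e$ we define simple formulas $I_e(x,y)$ and $J_e(x,y)$. Whenever $y=xs$, they say that $s$ is, respectively is not, in the language of $e$. Put $I_\emptyset=\bot$ and $J_\emptyset=\top$. Complement exchanges $I$ and $J$. Union takes the disjunction of the $I$-formulas and the conjunction of the $J$-formulas. For letters and concatenation, put

$$\begin{aligned}
I_b&:=y\not\preceq x\ \land\ \forall u(\neg S_{1-b}xu\lor u\not\preceq y)\ \land\ \forall u\forall v\bigwedge_c(\neg S_bxu\lor\neg S_cuv\lor v\not\preceq y),\\
J_b&:=\neg S_bxy,\\
I_{ef}&:=\exists Z\big(\mathrm{Cut}(x,y,Z)\land\forall z(\neg Zz\lor(I_e(x,z)\land I_f(z,y)))\big),\\
J_{ef}&:=\forall z\big(x\not\preceq z\lor z\not\preceq y\lor J_e(x,z)\lor J_f(z,y)\big).
\end{aligned}$$

Correctness follows by induction. In $I_{ef}$, the cut supplies a splitting point, and conversely a splitting point supplies a singleton $Z$. The formulas have linear size. The language of $e$ is empty iff $\forall x\forall y(x\not\preceq y\lor J_e(x,y))$ is true. ∎

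## 4 Satisfiability with Finite Domains

In this section identity is allowed, and the input $\varphi$ is a PNF formula of length $n$. The *top level* of a formula is the part outside the scope of all modalities.

**Definition 4.1.** A *state* $(\Gamma,C)$ consists of a finite nonempty set $C$ and a finite set $\Gamma$ of *instances*. An instance is a subformula occurrence of $\varphi$ whose free variables have been replaced by elements of $C$. The state is *satisfied* at $w$ if $C\subseteq\delta(w)$ and $\Gamma$ holds at $w$.

An *expansion* over a finite $D\supseteq C$ is a set $\Delta$ obtained from $\Gamma$ by making the following replacements as long as possible:

- replace a conjunction by both conjuncts, and a disjunction by one disjunct;
- replace $\forall x\psi$ by all its instances over $D$, and $\exists x\psi$ by one of them.

It is *open* if it contains no complementary literals and no false identity literal. Its *children* are the states $(\{\chi\}\cup\{\psi:\Box\psi\in\Delta\},D)$ for $\Diamond\chi\in\Delta$. We call $\chi$ the *lead* of the child.

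**Lemma 4.2.** *For finite $D\supseteq C$, a state $(\Gamma,C)$ is satisfied at a world with local domain $D$ iff it has an open expansion over $D$ whose children are all satisfiable.*

**Proof.** Given the world, choose true disjuncts and true witnesses. Conversely, take models of the children with disjoint sets of worlds. Add a root with local domain $D$ that sees their designated worlds, and make exactly the predicate atoms in $\Delta$ true there. Then $\Delta$, and hence $\Gamma$, holds at the root. ∎

The main task is to bound $D$. A top-level $\exists$ is *dependent* if it is in the scope of a top-level $\forall$. It is *private* if it belongs to a string of quantifiers immediately followed by $\Diamond$, and *shared* otherwise. Counting over all members of $\Gamma$, let

- $e$ be the number of top-level existential quantifiers,
- $s$ be the number of shared ones, and
- $t$ be the number of top-level disjunctions in the scope of a $\forall$.

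**Lemma 4.3.** *Let $(\Gamma,C)$ be satisfiable.*

*(a) If no top-level $\exists$ is dependent, it is satisfied at a world with at most $|C|+e$ objects.*

*(b) If every dependent $\exists$ is private, and no top-level disjunction is in the scope of two universal quantifiers, it is satisfied at a world with at most $|C|+s+n2^t$ objects.*

**Proof.** Let the state be satisfied at $w$. By passing to a copy of $w$, we may assume that no world sees $w$. We may then shrink $\delta(w)$ without changing the truth of literals, $\Box$-formulas or $\Diamond$-formulas.

(a) Move the top-level existential quantifiers to the front and choose witnesses. Shrink $\delta(w)$ to $C$ and these witnesses. The remaining top-level quantifiers are universal, so truth is preserved.

(b) The shared existential quantifiers are not dependent. Move them to the front and choose witnesses. This gives a set $C'\supseteq C$ of size at most $|C|+s$, and sentences $\Gamma'$ that are true at $w$. They imply $\Gamma$ at any world whose domain contains $C'$. They are built by $\land,\lor,\forall$ from *leaves*: literals, formulas $\Box\chi$, and formulas $\bar Q\Diamond\chi$ with $\bar Q$ a quantifier string.

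Each of the $t$ disjunctions has at most one free variable. Colour $a\in\delta(w)\setminus C'$ by the truth values, at $w$, of their left disjuncts for the value $a$. This uses at most $2^t$ colours. Give each element of $C'$ a colour of its own.

Let $\lambda(\bar x)$ be a leaf, where $\bar x$ lists the universal variables above it. Call $\bar a$ *relevant* for $\lambda$ if the path to $\lambda$ goes left at exactly those disjunctions whose left disjunct is true at $w$ under $\bar a$. Relevance depends only on the colours of $\bar a$. Every leaf holds at $w$ for its relevant tuples. Conversely, $\Gamma'$ holds at any world with domain $D$, where $C'\subseteq D\subseteq\delta(w)$, at which every leaf holds for its relevant tuples from $D$.

Let $\Pi$ be the group of permutations of the global domain that preserve colours on $\delta(w)$ and fix all other objects. For each $\pi\in\Pi$, take a copy of the model with objects renamed by $\pi$. Add a world $w^*$ with the local domain and atoms of $w$. Let it see the successors of $w$ in all these copies. Then

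$$\begin{aligned}
w^*\models\Box\chi(\bar a)&\iff w\models\Box\chi(\pi\bar a)\text{ for all }\pi\in\Pi,\\
w^*\models\Diamond\chi(\bar a)&\iff w\models\Diamond\chi(\pi\bar a)\text{ for some }\pi\in\Pi.
\end{aligned}$$

Every leaf still holds at $w^*$ for its relevant tuples. For $\Box\chi$ this is because relevance is $\Pi$-invariant. For $\bar Q\Diamond\chi$ it is because the extension of $\Diamond\chi$ has only grown.

At $w^*$, the truth of $\Diamond\chi(\bar a)$ depends only on the colours of $\bar a$ and the equalities among its entries. So the statement that $\bar Q\Diamond\chi$ holds for all relevant tuples is a first-order sentence about colours and equality, of quantifier rank at most $n$.

Cut every colour class of $\delta(w^*)$ with more than $n$ elements down to $n$ elements. This preserves such sentences, by the usual Ehrenfeucht–Fraïssé argument. The requirements on the other leaves are universal, so they are preserved too. At most $|C'|+n2^t$ objects remain. ∎

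**Proposition 4.4.** *Suppose that (U1)–(U4) and (T1) all fail. Then satisfiability for $L^\approx(B)$ is:*

1. *in TOWER;*
2. *in 2NEXPTIME, if (T2) fails;*
3. *in NEXPTIME, if (T2) fails and either $\exists$ does not occur in $B$ or $B$ is not wide;*
4. *in PSPACE, if $\forall$ does not occur in $B$ and no bundle ends with $\exists$.*

**Proof.** Guess a nonempty $C$ of size at most $n$ and values for the free variables of $\varphi$. The resulting instance is the lead of the initial state. Apply Lemma 4.2 recursively, guessing a domain and an expansion at each state.

Suppose domains of size at most $m$ suffice. The recursion has depth at most $n$ and branching at most $nm^n$, so it runs in nondeterministic time $(nm^n)^{O(n)}$. We now bound $m$.

Since (U1) fails, every block is in $\exists^*\forall^*$, and every last block is in $\exists^*$ or $\forall^*$. Since (U2) and (T1) fail,

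$$\text{if some bundle starts with }\exists,\text{ then all last blocks are empty.}\tag{4}$$

Each member of a state in the recursion has one of two shapes.

- **(I)** It is $q\Box\chi$ or $q^d\Diamond\chi$, where $q$ is an inner block. The second form occurs only as the lead.
- **(II)** It is $p\theta$, where $\theta$ is a positive Boolean combination of literals and formulas $q\Box\chi$ and $q^d\Diamond\chi$, each $q$ being empty or a first block. If nonempty, $p$ is the dual of a last block when the member is the lead, and a last block otherwise.

We make three observations.

*(i) A dependent $\exists$ lies in some $q^d$, and so is private.* Neither $p$ nor $q$ has a $\forall$ before an $\exists$. If a first block $q$ contains $\exists$, then $p$ is empty by (4).

*(ii) If a state has a dependent $\exists$, no $p$ in it contains $\forall\forall$.* Otherwise some bundle ends with two quantifiers. Since (U3) fails, all first blocks are then empty. So the dependent $\exists$ lies in a lead of shape (I), and some bundle has the factor $\exists\forall$. The member $p\theta$ is then not the lead, so some bundle ends with $\forall\forall$. This is (U4), a contradiction.

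*(iii) If (T2) fails and a state has a dependent $\exists$, then $t\le n$.* By (i), either an inner block has the factor $\exists\forall$ or a first block contains $\forall$. In both cases some bundle starts with $\forall$ or has the factor $\exists\forall$. Hence no bundle ends with $\forall$. Only the lead can then have a top-level disjunction under a $\forall$.

By (i) and (ii), one part of Lemma 4.3 applies to every satisfiable state. We use (a) when there is no dependent $\exists$ and (b) otherwise, unless stated differently.

**Bound 1.** We always have $e,s,t\le n|C|^n$. Iterating the bounds of Lemma 4.3 at most $n+1$ times bounds $m$ by a tower of height $O(n)$.

**Bound 2.** By (iii), a domain of size $|C|+n|C|^n+n2^n$ suffices at each step. Hence $m\le2^{2^{O(n\log n)}}$.

**Bound 3.** First suppose that $\exists$ does not occur in $B$. If some bundle ends with $\forall$, all first blocks are empty, since (T2) fails. Only the lead then has top-level existential quantifiers, and (a) applies with $e\le n$. If no bundle ends with $\forall$, every $p$ is empty, and (b) applies with $s=t=0$. In both cases $m=O(n^2)$.

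Now suppose that $B$ is not wide. No $q^d$ contains $\exists$, so (a) applies. We claim that each subformula occurrence has at most $|C|$ instances in a state $(\Gamma,C)$. A top-level $\Box$ lies under at most one top-level $\forall$ in the lead, and under none in the other members. Thus in an expansion over $D$, an occurrence $\Box\psi$ inside the lead gets at most $|D|$ instances. Any other occurrence $\Box\psi$ gets at most one instance per member containing it, and so at most $|C|\le|D|$. The claim follows by induction. Hence $e\le n|C|$ and $m\le n(n+1)^{n+1}$.

**Bound 4.** Here no top-level $\Box$ lies under a top-level $\forall$. The same induction gives at most one instance of each occurrence, so $|\Gamma|\le n$, $e\le n$ and $m=O(n^2)$. Universal quantifiers occur only in formulas $\forall\bar x\Diamond\chi$. Leave these unexpanded and visit their children one at a time. The depth-first recursion uses polynomial space, and nondeterministic polynomial space equals PSPACE. ∎

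## 5 Satisfiability with Infinite Domains

Under (T1) the preceding method is not available: already {∃□, □∃} lacks the finite model property [8]. We translate into monadic second-order logic instead.

**Proposition 5.1.** *If $B$ is not wide, satisfiability for $L(B)$ is in TOWER.*

**Proof.** Let $\varphi$ be the existential closure of the input, in PNF. A variable is *live* at a subformula if it is bound by a $\forall$ above that subformula, with no $\Diamond$ in between. As $B$ is not wide, every $\forall$ either belongs to a string of universal quantifiers directly followed by $\Diamond$, or directly follows a $\Diamond$. Therefore

$$\text{at most one variable is live at any disjunction or existential subformula.}\tag{5}$$

*Eliminating the worlds.* Fix a global domain $U$. We use auxiliary relation and function variables over $U$, whose values do not depend on the world.

A *demand* is an expression $\forall\bar x(\gamma\to\psi)$. Here $\psi$ is a subformula of $\varphi$ with terms substituted for some variables, $\bar x$ lists its live variables, and $\gamma$ is a conjunction of auxiliary literals. The initial $\forall\bar x$ ranges over $U$. Bound variables are renamed as needed.

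For a finite set $\Gamma$ of demands and a set variable $E$, we define a second-order formula $\sigma_E(\Gamma)$. It contains no modalities and no predicates of $\varphi$, and it has the following property.

> (∗) Under any valuation with $E\ne\emptyset$, $\sigma_E(\Gamma)$ is true in $U$ iff $\Gamma$ holds at a world with local domain $E$ in some model with global domain $U$.

Suppose $\Gamma$ consists of $\Gamma'$ and a demand $\forall\bar x(\gamma\to\psi)$ in which $\psi$ is neither a literal nor a modal formula. With fresh $X$ and $f$, define $\sigma_E(\Gamma)$ according to the form of $\psi$:

$$\begin{array}{ll}
\psi_1\land\psi_2:&\sigma_E\big(\Gamma',\ \forall\bar x(\gamma\to\psi_1),\ \forall\bar x(\gamma\to\psi_2)\big),\\[2pt]
\psi_1\lor\psi_2:&\exists X\,\sigma_E\big(\Gamma',\ \forall\bar x(\gamma\land X\bar x\to\psi_1),\ \forall\bar x(\gamma\land\neg X\bar x\to\psi_2)\big),\\[2pt]
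\forall y\psi_1:&\sigma_E\big(\Gamma',\ \forall\bar xy(\gamma\land Ey\to\psi_1)\big),\\[2pt]
\exists y\psi_1:&\exists f\Big(\forall\bar x(\gamma\to Ef(\bar x))\land\sigma_E\big(\Gamma',\ \forall\bar x(\gamma\to\psi_1[f(\bar x)/y])\big)\Big).
\end{array}$$

These clauses preserve (∗): $X$ chooses disjuncts and $f$ chooses witnesses.

When none applies, let $\Gamma^\Box$ consist of the demands $\forall\bar x(\gamma\to\psi)$ such that $\forall\bar x(\gamma\to\Box\psi)\in\Gamma$. Define $\sigma_E(\Gamma)$ as the conjunction of the following formulas.

- For each pair of demands $\forall\bar x(\gamma\to P\bar t)$ and $\forall\bar x'(\gamma'\to\neg P\bar t')$, take
$$\forall\bar x\bar x'\Big(\gamma\land\gamma'\to\bigvee_i t_i\ne t_i'\Big).$$
- For each demand $\forall\bar x(\gamma\to\Diamond\chi)$, take
$$\forall\bar x\Big(\gamma\to\exists E'\big(E\subseteq E'\land\sigma_{E'}(\{\chi\}\cup\Gamma^\Box)\big)\Big).$$

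These conditions are necessary by induction. Conversely, suppose they hold. For every $\Diamond$-demand and every tuple satisfying its $\gamma$, induction supplies a pointed model. Attach disjoint copies of these models to a new root with local domain $E$. At the root, make true exactly the atoms required by the positive literal demands. The first group of conditions ensures the negative literal demands. Every successor satisfies $\Gamma^\Box$, so the $\Box$-demands hold too. This proves (∗).

Put $\sigma:=\exists E(\exists x\,Ex\land\sigma_E(\{\varphi\}))$. Its construction has depth and branching linear in the length of $\varphi$, so it takes at most exponential time. If $\sigma$ is true in some set, then $\varphi$ is satisfiable. If $\varphi$ is satisfiable, the standard translation and the Löwenheim–Skolem theorem give it a countable model, so $\sigma$ is true in a countable set.

*Moving to a tree.* The sentence $\sigma$ is built from auxiliary literals and inequations by $\land$, $\lor$, first-order quantifiers, $\exists X$ and $\exists f$. It has no positive equation. By (5), all relation and function variables have arity at most one. Those of arity zero are just truth values and elements.

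Suppose $\sigma$ is true in a countable $U$. Choose $h:\mathbb N^*\to U$ that maps the children of each node onto $U$. Say that a valuation on $\mathbb N^*$ *lifts* a valuation on $U$ if:

- the values of element variables are related by $h$, and truth values agree;
- sets are preimages under $h$;
- each unary function $f'$ sends every node to one of its children and satisfies $h\circ f'=f\circ h$, where $f$ is the corresponding function on $U$.

By the choice of $h$, every element, set and unary function has a lift. By induction, a subformula of $\sigma$ that is true under a valuation is true under each of its lifts, even if unary function quantifiers are restricted to child-selecting functions. Inequations transfer because nodes with different images are different. For a universal quantifier, apply the hypothesis to the image of the given node. For existential quantifiers, lift the witness.

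Thus $\varphi$ is satisfiable iff $\sigma$ is true in $\mathbb N^*$ with this restriction. A child-selecting function is coded by a set containing exactly one child of each node. So the restricted sentence is a monadic second-order sentence about the tree, and its truth can be decided in TOWER. ∎

**Proof of Theorem 2.3.** The lower bounds are Proposition 3.2 for line 1, Propositions 3.5 and 3.6 for line 2, Proposition 3.4 for line 3, and Proposition 3.3 for line 4. For line 5, every $L(B)$ contains propositional modal logic. Proposition 3.6 also covers (T1) with identity.

Satisfiability is always in $\Pi^0_1$, by the standard translation into first-order logic. Suppose (U1)–(U4) fail. If (T1) holds, then $B$ is not wide, since (U2) fails, and Proposition 5.1 applies to $L(B)$. If (T1) fails, Proposition 4.4 gives the upper bounds of lines 2–5 for both languages. ∎

## 6 Future work

Our bundles contain only one kind of modality. Words that mix $\Box$ and $\Diamond$ are not covered. In such a word a witness can be shared for a bounded number of steps and then become private, so we expect the number of modalities to affect the classification.

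Frame conditions also call for a separate analysis. On reflexive frames, $\forall x\Box\exists y\Box\psi$ implies $\forall x\exists y\Box\psi$, so the separation of quantifiers used in Section 4 is lost.

Finally, our reductions use an unbounded supply of predicate symbols. We do not know whether the same boundaries hold for a fixed finite vocabulary.

## References

[1] R. Berger. *The undecidability of the domino problem.* Memoirs of the AMS 66, 1966.

[2] A. Calì, G. Gottlob and A. Pieris. Towards more expressive ontology languages: the query answering problem. *Artificial Intelligence* 193, 2012.

[3] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, Marcel Dekker, 1997.

[4] V. Joshi and A. Padmanabha. A decidable bundled fragment of first-order modal logic without finite model property. arXiv:2506.01421, 2025.

[5] R. E. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing* 6, 1977.

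[6] H. R. Lewis. Complexity results for classes of quantificational formulas. *Journal of Computer and System Sciences* 21, 1980.

[7] M. Liu. Decision problem of some bundled FOML fragments. arXiv:2201.02336, 2022.

[8] M. Liu, A. Padmanabha, R. Ramanujam and Y. Wang. Are bundles good deals for first-order modal logic? *Information and Computation* 293, 2023. See also arXiv:2202.01581.

[9] A. Padmanabha, R. Ramanujam and Y. Wang. Bundled fragments of first-order modal logic: (un)decidability. *FSTTCS 2018*. arXiv:1803.10508.

[10] M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS* 141, 1969.

[11] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016.

[12] L. J. Stockmeyer. *The complexity of decision problems in automata theory and logic.* PhD thesis, MIT, 1974.

[13] Y. Wang. A new modal framework for epistemic logic. *TARK 2017*, EPTCS 251, 515–534. arXiv:1707.08764.
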